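\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FNR}{\mathrm{FNR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FNP}{\mathrm{FNP}}
\newcommand{\mFDR}{\mathrm{mFDR}}
\newcommand{\mFNR}{\mathrm{mFNR}}
\newcommand{\optFNR}{\mathsf{FNR}^*}
\newcommand{\optmFNR}{\mathsf{mFNR}^*}
\newcommand{\NP}{\delta^n_{\mathrm{NP}}}
\newcommand{\oracle}{\delta^n_{\mathrm{OR}}}
\newcommand{\toprob}{\xrightarrow{\Prob}}

\begin{document}

\title{Fundamental Limits of False Discovery Rate Control:\\ A Short Proof}
\author{Claude}
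\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multiple testing procedure is commonly judged by its false discovery rate (FDR) and its false non-discovery rate (FNR). For the two-group model, Nie and Wu showed that the best tradeoff between the two converges to the greatest convex minorant of the tradeoff between their marginal versions (mFDR and mFNR), and that a random choice between two threshold rules attains the limit. Their proof rests on uniform concentration for partial averages of order statistics. In this paper, we prove the same theorem, with no additional assumption, from a pair of elementary inequalities that every realization of every rule satisfies. Taking expectations in these inequalities solves the marginal problem, and applying the law of large numbers to them gives the lower bound for the FDR problem. The argument also recovers the theorem of Nie and Wu on controlling the false discovery proportion with high probability. Finally, it extends to stationary ergodic data, which answers their question about hidden Markov models.
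\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and problem formulation}

When many hypotheses are tested at once, the standard measure of false rejections is the \emph{false discovery rate} of Benjamini and Hochberg \cite{BH95}. Genovese and Wasserman \cite{GW02} paired it with the \emph{false non-discovery rate} and asked how small the latter can be under a constraint on the former.

We study this question in the \emph{two-group random mixture model} \cite{ETST01}. The pairs $(\theta_i,X_i)$, $i\ge1$, are iid. The label $\theta_i$ equals $0$ (null) with probability $\pi_0\in(0,1)$ and $1$ (non-null) with probability $\pi_1=1-\pi_0$. Given $\theta_i$, the observation $X_i$ has density $f_{\theta_i}$, where $f_0$ and $f_1$ are arbitrary. A \emph{rule} $\delta^n=(\delta_1,\dots,\delta_n)\in\{0,1\}^n$ is a possibly randomized function of $X^n=(X_1,\dots,X_n)$, and $\delta_i=1$ means that the $i$-th hypothesis is rejected. Its false discovery and false non-discovery proportions are
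\[
\FDP(\delta^n)\triangleq\frac{\sum_{i=1}^n\delta_i(1-\theta_i)}{\sum_{i=1}^n\delta_i},
\qquad
\FNP(\delta^n)\triangleq\frac{\sum_{i=1}^n(1-\delta_i)\theta_i}{\sum_{i=1}^n(1-\delta_i)},
\]
where $0/0=0$ throughout the paper. Their expectations are $\FDR(\delta^n)$ and $\FNR(\delta^n)$. The quantity of interest is
\[
\optFNR_n(\alpha)\triangleq\inf\{\FNR(\delta^n):\FDR(\delta^n)\le\alpha\},\qquad\alpha\in[0,1].
\]

\subsection{The marginal criterion and threshold rules}\label{sec:marginal}

An easier problem arises if numerators and denominators are averaged separately. Let
\[
\mFDR(\delta^n)\triangleq\frac{\E[\sum_{i=1}^n\delta_i(1-\theta_i)]}{\E[\sum_{i=1}^n\delta_i]},
\qquad
\mFNR(\delta^n)\triangleq\frac{\E[\sum_{i=1}^n(1-\delta_i)\theta_i]}{\E[\sum_{i=1}^n(1-\delta_i)]},
\]
and $\optmFNR(\alpha)\triangleq\inf\{\mFNR(\delta^n):\mFDR(\delta^n)\le\alpha\}$. This problem is solved by thresholding the \emph{local false discovery rates}
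\[
W_i\triangleq\Prob(\theta_i=0\mid X_i)=\frac{\pi_0f_0(X_i)}{\pi_0f_0(X_i)+\pi_1f_1(X_i)}.
\]

To describe the solution, write $W=W_1$. For $u\in[0,1]$, let $t_u$ be the smallest $t\in[0,1]$ with $\Prob(W\le t)\ge u$. Then $\Prob(W<t_u)\le u\le\Prob(W\le t_u)$, so there is a function $\phi_u:[0,1]\to[0,1]$ that equals $1$ below $t_u$, equals $0$ above $t_u$, and satisfies $\E[\phi_u(W)]=u$. The \emph{threshold rule} $\delta^{n,u}$ rejects the $i$-th hypothesis with probability $\phi_u(W_i)$, using independent coins. Its mFDR and mFNR are
\begin{equation}\label{eq:ab}
a(u)\triangleq\frac{\E[\phi_u(W)W]}{u},
\qquad
b(u)\triangleq\frac{\E[(1-\phi_u(W))(1-W)]}{1-u},
\end{equation}
with $a(0)=b(1)=0$. Finally, define\footnote{This is the rule $\NP(\alpha)$ of \cite[Theorem 6]{NW23}. Its parameter $\alpha$ is an mFDR level.}
\begin{equation}\label{eq:ustar}
u^*(\alpha)\triangleq\sup\{u\in[0,1]:a(u)\le\alpha\},\qquad
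b^*(\alpha)\triangleq b(u^*(\alpha)),\qquad
\NP(\alpha)\triangleq\delta^{n,u^*(\alpha)}.
\end{equation}
The Neyman--Pearson rule $\NP(\alpha)$ is optimal for the marginal problem \cite{SC07,XCML11}, so $\optmFNR=b^*$ for every $n$. We rederive this fact as Theorem~\ref{thm:marginal}.

\subsection{Main results}

Under an FDR constraint, Heller and Rosset \cite{HR21} found that the rule with the most true discoveries on average uses a cutoff that depends on the whole sample. Nie and Wu \cite{NW23} showed that a fixed cutoff can remain suboptimal as $n\to\infty$, and identified the limit of $\optFNR_n$. Our purpose is to give a simpler proof of their main theorem. Recall that the \emph{greatest convex minorant} (GCM) of a function on $[0,1]$ is the largest convex function that nowhere exceeds it.

\begin{theorem}[{\cite[Theorem 1]{NW23}}]\label{thm:main}
In the two-group model, $\optFNR(\alpha)\triangleq\lim_{n\to\infty}\optFNR_n(\alpha)$ exists for every $\alpha\in[0,1]$, and $\optFNR$ is the GCM of $\optmFNR$. Moreover, for each $\alpha$ there are levels $0\le\alpha_1\le\alpha\le\alpha_2\le1$, independent of $n$, for which the rule
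\begin{equation}\label{eq:oracle}
\oracle(\alpha)\triangleq
\begin{cases}
\NP(\alpha_1)&\text{with probability }p,\\
\NP(\alpha_2)&\text{with probability }1-p,
\end{cases}
\qquad p=\frac{\alpha_2-\alpha}{\alpha_2-\alpha_1},
\end{equation}
satisfies $\FDR(\oracle(\alpha))\le\alpha$ for all $n$ and $\FNR(\oracle(\alpha))\to\optFNR(\alpha)$. When $\alpha_1=\alpha_2$, this rule is simply $\NP(\alpha)$.
\end{theorem}

Their second main result says that the gain from convexification disappears if the FDP must be controlled with high probability. It follows from our argument in a few more lines.

\begin{theorem}[{\cite[Theorem 2]{NW23}}]\label{thm:highprob}
In the two-group model, let $\alpha\in[0,1]$.
\begin{itemize}
\item For every $\epsilon>0$, with probability tending to one, $\FDP(\NP(\alpha))\le\alpha+\epsilon$ and $\FNP(\NP(\alpha))\le\optmFNR(\alpha)+\epsilon$.
\item If rules $\delta^n$ satisfy $\Prob(\FDP(\delta^n)>\alpha)\to0$ and $\FNR(\delta^n)\le\beta$, then $\beta\ge\optmFNR(\alpha)$.
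\end{itemize}
\end{theorem}

\subsection{Comparison with the original proof}

The only earlier proof of Theorem~\ref{thm:main} that we know of is the one in \cite{NW23}, whose numbering we use in this paragraph. Most of its work goes into the lower bound. It first reduces the problem to rules that reject the $K$ smallest $W_i$ (Lemma 7). It then approximates the partial averages of the order statistics, uniformly in $K$, by a five-step argument based on the Dvoretzky--Kiefer--Wolfowitz inequality (Lemma 8). These approximations deteriorate as $K/n$ approaches $0$ or $1$, so $K/n$ is truncated and three ranges are treated in turn (Proposition 11). Continuity properties of $a$, $b$, $b^*$ and of a convexified problem are established separately (Lemmas 4, 5 and 10), and the marginal problem needs a further argument (Appendix B).

Our proof differs in two ways. First, we clear the denominators and treat the fraction of rejections and the two error proportions as three separate variables. The constraints linking them are polynomial, so they pass to the limit even if almost none or almost all of the hypotheses are rejected. Second, we do not approximate the error proportions; we only locate their limit points. This can be done one constraint at a time, and each constraint involves a single iid average that does not depend on the rule. Sorting, uniform concentration, truncation and the continuity lemmas all become unnecessary, and the same constraints solve the marginal problem. All levels $\alpha\in[0,1]$ are handled together.\footnote{In \cite{NW23} the level $\alpha=0$ is treated through the identity $b^*(0)=\pi_1$, which requires $q\triangleq\Prob(W=0)$ to vanish. In general $b^*(0)=(\pi_1-q)/(1-q)$. The theorem is true as stated for $q>0$ too, and our proof includes this case.}

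Several ingredients are borrowed. The inequalities \eqref{eq:basic} below are those behind the Neyman--Pearson lemma \cite{NP33}. They also express the known conjugacy between the integrated quantile function and $t\mapsto\E[(t-W)_+]$ \cite{OR02}. Replacing labels by posterior probabilities is standard \cite{SC07,HR21,NW23}. The achievability step is that of \cite{NW23} and rests on an identity of Storey \cite{Sto03}, which we reprove. The use of a Carath\'eodory-type theorem to find $\alpha_1$ and $\alpha_2$ also comes from \cite{NW23}, although the ordinary planar version suffices here. Beyond that theorem, the proof of Theorem~\ref{thm:main} uses only compactness, the strong law of large numbers, Jensen's inequality and bounded convergence.

\subsection{Organization}

Section~\ref{sec:prelim} states the two inequalities and deduces the solution of the marginal problem. Section~\ref{sec:proofs} proves Theorems~\ref{thm:main} and~\ref{thm:highprob}. Section~\ref{sec:ergodic}, which these proofs do not use, treats stationary ergodic data. Section~\ref{sec:discussion} contains closing remarks.

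\section{Preliminaries}\label{sec:prelim}

\subsection{Auxiliary definitions and lemmas}

For a rule $\delta^n$, define three random variables with values in $[0,1]$:
\[
U_n\triangleq\frac1n\sum_{i=1}^n\delta_i,\qquad
A_n\triangleq\frac{\sum_{i=1}^n\delta_iW_i}{\sum_{i=1}^n\delta_i},\qquad
B_n\triangleq\frac{\sum_{i=1}^n(1-\delta_i)(1-W_i)}{\sum_{i=1}^n(1-\delta_i)}.
\]
Given the data, the rule is independent of the labels, so $\E[1-\theta_i\mid X^n,\delta^n]=W_i$. Hence $A_n$ and $B_n$ are the conditional expectations of the FDP and the FNP given $(X^n,\delta^n)$, and
\begin{align}
\E[A_n]&=\FDR(\delta^n),& \E[B_n]&=\FNR(\delta^n),\label{eq:fdr}\\
\E[U_nA_n]&=\E[U_n]\,\mFDR(\delta^n),& \E[(1-U_n)B_n]&=\E[1-U_n]\,\mFNR(\delta^n).\label{eq:mfdr}
\end{align}

Write $z_+=\max(z,0)$. Since $\delta_i\in\{0,1\}$, for every $t\in[0,1]$ we have
\begin{equation}\label{eq:basic}
\begin{aligned}
U_n(t-A_n)&=\frac1n\sum_{i=1}^n\delta_i(t-W_i)\le\frac1n\sum_{i=1}^n(t-W_i)_+,\\
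(1-U_n)(1-t-B_n)&=\frac1n\sum_{i=1}^n(1-\delta_i)(W_i-t)\le\frac1n\sum_{i=1}^n(W_i-t)_+.
\end{aligned}
\end{equation}
This holds for every realization, including those with $U_n=0$ or $U_n=1$. As the population counterpart, let $\calK$ be the set of $(u,x,y)\in[0,1]^3$ such that
\begin{equation}\label{eq:K}
u(t-x)\le\E[(t-W)_+]\quad\text{and}\quad(1-u)(1-t-y)\le\E[(W-t)_+]\qquad\text{for all }t\in[0,1],
\end{equation}
and let
\[
\calS\triangleq\{(x,y):(u,x,y)\in\calK\text{ for some }u\}.
\]
Each constraint in \eqref{eq:K} defines a closed set. Therefore $\calK$ and its projection $\calS$ are compact.

\begin{lemma}\label{lem:K}
The following hold.
\begin{enumerate}
\item[(a)] For every $n$ and every rule, $(\E[U_n],\mFDR(\delta^n),\mFNR(\delta^n))\in\calK$.
\item[(b)] A point $(u,x,y)\in[0,1]^3$ lies in $\calK$ if and only if $x\ge a(u)$ and $y\ge b(u)$.
\item[(c)] The function $b$ is nonincreasing.
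\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take expectations in \eqref{eq:basic} and use \eqref{eq:mfdr}.

(b) Applying (a) to $\delta^{n,u}$ gives $(u,a(u),b(u))\in\calK$, and increasing $x$ or $y$ preserves \eqref{eq:K}. For the converse, note that $\delta^{n,u}$ attains equality in both lines of \eqref{eq:basic} at $t=t_u$. Taking expectations,
\begin{equation}\label{eq:tight}
u(t_u-a(u))=\E[(t_u-W)_+],\qquad(1-u)(1-t_u-b(u))=\E[(W-t_u)_+].
\end{equation}
Thus \eqref{eq:K} at $t=t_u$ reads $ux\ge ua(u)$ and $(1-u)y\ge(1-u)b(u)$. Since $a(0)=b(1)=0$, this gives $x\ge a(u)$ and $y\ge b(u)$ for every $u\in[0,1]$.

(c) As $b(1)=0$, it suffices to consider $u<v<1$. By \eqref{eq:tight} we have $1-t_v-b(v)\ge0$, and so
\[
(1-u)(1-t_v-b(u))\le\E[(W-t_v)_+]=(1-v)(1-t_v-b(v))\le(1-u)(1-t_v-b(v)).
\]
Hence $b(u)\ge b(v)$.
\end{proof}

\subsection{Optimal mFDR control}

Lemma~\ref{lem:K} yields the known solution of the marginal problem, and shows that $\calS$ is the region above the marginal tradeoff curve.

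\begin{theorem}\label{thm:marginal}
For every $n$ and $\alpha\in[0,1]$, we have $a(u^*(\alpha))\le\alpha$ and $\optmFNR(\alpha)=b^*(\alpha)$. Moreover,
\[
\calS=\{(x,y)\in[0,1]^2:y\ge b^*(x)\}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:K}(b), the set $\{u:a(u)\le\alpha\}$ equals $\{u:(u,\alpha,1)\in\calK\}$. It is compact and contains $0$, so it contains its supremum $u^*(\alpha)$. By (c), $b^*(\alpha)=\min\{b(u):a(u)\le\alpha\}$, which together with (b) gives the formula for $\calS$. By (a) and (b), a rule with $\mFDR\le\alpha$ and $\E[U_n]=u$ has $a(u)\le\alpha$ and $\mFNR\ge b(u)\ge b^*(\alpha)$. The rule $\NP(\alpha)$ is feasible and attains this bound.
\end{proof}

\section{Proofs of main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

So far we have taken expectations in \eqref{eq:basic}; we now take limits. Any sequence of rules $\delta^1,\delta^2,\dots$ can be realized on one probability space, by applying $\delta^n$ to the first $n$ terms of a single sequence $X_1,X_2,\dots$.

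\begin{lemma}\label{lem:limit}
For any sequence of rules, almost surely every limit point of $(A_n,B_n)$ lies in $\calS$.
\end{lemma}

\begin{proof}
By the strong law of large numbers, almost surely the right sides of \eqref{eq:basic} converge to those of \eqref{eq:K} for all rational $t\in[0,1]$. Fix such an outcome, and suppose $(A_n,B_n)\to(x,y)$ along a subsequence. Along a further subsequence, $U_n$ converges to some $u$. Passing to the limit in \eqref{eq:basic} gives \eqref{eq:K} for rational $t$, and then for all $t$ because both sides are continuous in $t$. Hence $(u,x,y)\in\calK$.
\end{proof}

The convex hull $\conv\calS$ is compact, being the hull of a compact planar set. Denote its lower boundary by
\[
b^{**}(\alpha)\triangleq\min\{y:(\alpha,y)\in\conv\calS\},\qquad\alpha\in[0,1].
\]
This function is convex, and $0\le b^{**}\le b^*$ by Theorem~\ref{thm:marginal}. Since $b^*(1)=0$, it attains its minimum at $1$ and is therefore nonincreasing. Fix $\alpha\in[0,1]$.

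\paragraph{Step 1: $b^{**}$ is the GCM.}
By Carath\'eodory's theorem, $(\alpha,b^{**}(\alpha))$ lies in a possibly degenerate triangle with vertices in $\calS$. It is not an interior point, for otherwise it could be lowered within $\conv\calS$. So it lies on a segment joining two points of $\calS$. By Theorem~\ref{thm:marginal}, their first coordinates $\alpha_1\le\alpha\le\alpha_2$ satisfy
\begin{equation}\label{eq:two}
p\alpha_1+(1-p)\alpha_2=\alpha,\qquad p\,b^*(\alpha_1)+(1-p)\,b^*(\alpha_2)\le b^{**}(\alpha),
\end{equation}
with $p$ as in \eqref{eq:oracle}. It follows from \eqref{eq:two} that every convex $C\le b^*$ has $C(\alpha)\le b^{**}(\alpha)$. Thus $b^{**}$ is the GCM of $b^*=\optmFNR$.

\paragraph{Step 2: Achievability.}
Under the threshold rule $\delta^{n,u}$, the pairs $(\theta_i,\delta_i)$ are iid. Conditionally on all the decisions, each rejected hypothesis is therefore null with probability $a(u)$. The conditional mean of the FDP is then $a(u)$ if there is a rejection and $0$ otherwise, so $\FDR(\delta^{n,u})\le a(u)$. In the same way, $\FNR(\delta^{n,u})\le b(u)$. Hence $\NP(\alpha_j)$ has FDR at most $\alpha_j$ and FNR at most $b^*(\alpha_j)$ for $j=1,2$. Averaging and using \eqref{eq:two}, we get for every $n$
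\begin{equation}\label{eq:upper}
\FDR(\oracle(\alpha))\le\alpha,\qquad\optFNR_n(\alpha)\le\FNR(\oracle(\alpha))\le b^{**}(\alpha).
\end{equation}

\paragraph{Step 3: Converse.}
Choose rules with $\FDR(\delta^n)\le\alpha$ and $\FNR(\delta^n)\le\optFNR_n(\alpha)+1/n$. Let $d$ be the Euclidean distance to $\conv\calS$, a continuous convex function on the plane. The sequence $(A_n,B_n)$ is bounded, so Lemma~\ref{lem:limit} gives $d(A_n,B_n)\to0$ almost surely. By \eqref{eq:fdr}, Jensen's inequality and bounded convergence,
\[
d\bigl(\FDR(\delta^n),\FNR(\delta^n)\bigr)\le\E[d(A_n,B_n)]\to0.
\]
Every limit point $(x,y)$ of $(\FDR(\delta^n),\FNR(\delta^n))$ thus lies in $\conv\calS$ and has $x\le\alpha$, whence $y\ge b^{**}(x)\ge b^{**}(\alpha)$. This shows that $\liminf_n\optFNR_n(\alpha)\ge b^{**}(\alpha)$. In view of \eqref{eq:upper}, both $\optFNR_n(\alpha)$ and $\FNR(\oracle(\alpha))$ converge to $b^{**}(\alpha)$. \qed

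\subsection{Proof of Theorem~\ref{thm:highprob}}

Under $\delta^{n,u}$, the law of large numbers gives
\begin{equation}\label{eq:lln}
\frac1n\sum_{i=1}^n\delta_i\toprob u,\qquad
\frac1n\sum_{i=1}^n\delta_i(1-\theta_i)\toprob u\,a(u),\qquad
\frac1n\sum_{i=1}^n(1-\delta_i)\theta_i\toprob(1-u)\,b(u).
\end{equation}
Hence $\FDP\toprob a(u)$ and $\FNP\toprob b(u)$. This includes the endpoints, since almost surely $\FDP=0$ when $u=0$ and $\FNP=0$ when $u=1$. The first claim follows from Theorem~\ref{thm:marginal} on taking $u=u^*(\alpha)$.

For the second claim, the conditional Jensen inequality gives
\[
\E[(A_n-\alpha)_+]\le\E[(\FDP(\delta^n)-\alpha)_+]\le\Prob(\FDP(\delta^n)>\alpha)\to0.
\]
Pass to a deterministic subsequence along which $(A_n-\alpha)_+\to0$ almost surely. By Lemma~\ref{lem:limit}, almost surely every limit point $(x,y)$ of $(A_n,B_n)$ along this subsequence satisfies $x\le\alpha$ and $y\ge\optmFNR(x)\ge\optmFNR(\alpha)$. Fatou's lemma now yields $\beta\ge\liminf\E[B_n]\ge\optmFNR(\alpha)$. \qed

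\section{Extension to stationary ergodic data}\label{sec:ergodic}

Nie and Wu \cite[Section 7]{NW23} leave open whether the optimal FDR--FNR tradeoff in a hidden Markov model is still the GCM of the marginal one. Since Lemma~\ref{lem:limit} needs only a law of large numbers, we can give a positive answer.

Let $(\theta_i,X_i)_{i\in\mathbb Z}$ be stationary and ergodic. An example is a hidden Markov model whose labels form a stationary irreducible chain. Rules still observe only $X^n$. The marginal optimum may now depend on $n$, and we denote it by $\optmFNR_n$. As in the analyses of hidden Markov models in \cite{SC09,ACG22}, we work with the two-sided posterior probabilities
\[
W_i\triangleq\Prob\bigl(\theta_i=0\mid(X_j)_{j\in\mathbb Z}\bigr).
\]
The sequence $(\theta_i,W_i)$ is again stationary and ergodic. Define $\phi_u$, $a$, $b$, $u^*$ and $b^*$ from the law of $W=W_1$ as in \eqref{eq:ab} and \eqref{eq:ustar}, and let $b^{**}$ be the GCM of $b^*$.

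\begin{theorem}\label{thm:ergodic}
For every $\alpha\in(0,1]$, we have $\optFNR_n(\alpha)\to b^{**}(\alpha)$. If the monotone function $b^*$ is continuous at $\alpha$, then also $\optmFNR_n(\alpha)\to b^*(\alpha)$.
\end{theorem}

\begin{proof}
For the lower bounds, we may allow rules to observe the entire sequence $(X_j)_{j\in\mathbb Z}$. For this larger class, \eqref{eq:fdr} and \eqref{eq:mfdr} hold with the present $W_i$. The rest of Section~\ref{sec:prelim} uses only that the $W_i$ have a common law, and Lemma~\ref{lem:limit} holds with Birkhoff's ergodic theorem in place of the strong law. Theorem~\ref{thm:marginal} and Steps 1 and 3 of Section~\ref{sec:proofmain} therefore give
\[
\optmFNR_n(\alpha)\ge b^*(\alpha),\qquad\liminf_{n\to\infty}\optFNR_n(\alpha)\ge b^{**}(\alpha).
\]

For the upper bounds, we construct for each $u\in[0,1]$ rules based on $X^n$ with
\begin{equation}\label{eq:ergach}
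\FDR,\ \mFDR\to a(u)\qquad\text{and}\qquad\FNR,\ \mFNR\to b(u).
\end{equation}
For $u=0$ reject nothing, and for $u=1$ reject everything. For $0<u<1$, reject the $i$-th hypothesis with probability $\psi_{n,i}\triangleq\E[\phi_u(W_i)\mid X^n]$, using independent coins. By martingale convergence,
\[
\epsilon_r\triangleq\bigl\|\E[\phi_u(W_0)\mid X_{-r},\dots,X_r]-\phi_u(W_0)\bigr\|_{L^2}\to0\qquad\text{as }r\to\infty.
\]
If $r<i\le n-r$, then $X^n$ includes $X_{i-r},\dots,X_{i+r}$. Since conditional expectation is an orthogonal projection, stationarity gives $\|\psi_{n,i}-\phi_u(W_i)\|_{L^2}\le\epsilon_r$. Thus
\[
\frac1n\sum_{i=1}^n\E|\psi_{n,i}-\phi_u(W_i)|\le\epsilon_r+\frac{2r}{n}\qquad\text{for every }r,
\]
and the left side tends to $0$. In each average in \eqref{eq:lln}, we may therefore replace $\delta_i$ first by $\psi_{n,i}$ (by Chebyshev's inequality for the coins) and then by $\phi_u(W_i)$, with errors that vanish in probability. The ergodic theorem now gives \eqref{eq:lln}, and \eqref{eq:ergach} follows by bounded convergence.

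Mix the rules for $u^*(\alpha_1)$ and $u^*(\alpha_2)$ with the weights in \eqref{eq:two}. The result has $\limsup\FDR\le\alpha$ and $\limsup\FNR\le b^{**}(\alpha)$. Use it with probability $\alpha/\max(\alpha,\FDR)$, which tends to $1$, and reject nothing otherwise. The FDR is then at most $\alpha$ for every $n$, so $\limsup_n\optFNR_n(\alpha)\le b^{**}(\alpha)$.

Finally, for $0\le\alpha'<\alpha$, the rules for $u^*(\alpha')$ have mFDR at most $\alpha$ when $n$ is large. Hence $\limsup_n\optmFNR_n(\alpha)\le b^*(\alpha')$, and we let $\alpha'\uparrow\alpha$.
\end{proof}

The restriction to $\alpha>0$ is necessary here. Suppose that the labels alternate, with a uniformly random phase, and that $X_i-\theta_i$ is independent standard Gaussian noise. The infinite sequence determines the labels, so $b^*\equiv0$. A rule based on $X^n$ has zero FDR only if it almost surely rejects nothing, so $\optFNR_n(0)=1/2$.

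\section{Conclusions and Discussions}\label{sec:discussion}

One compact set $\calS$ accounts for all the tradeoffs above. The pair $(\mFDR,\mFNR)$ of any rule lies in $\calS$, and the random pair $(A_n,B_n)$ approaches $\calS$ almost surely. Its mean $(\FDR,\FNR)$ need only approach the convex hull of $\calS$, which explains the convex minorant in Theorem~\ref{thm:main}. A high-probability constraint restricts the random pair itself, which is why no convexification occurs in Theorem~\ref{thm:highprob}.

Our argument is qualitative, as are the theorems it proves. It does not reproduce the explicit tail bounds of \cite[Lemma 8]{NW23}, which that paper also uses for models with a fixed number of non-nulls. We have also taken the law of the data to be known. It would be interesting to learn whether the data-driven procedure of \cite[Section 4]{NW23} has an analogue that attains the limit in Theorem~\ref{thm:ergodic}.

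\end{document}
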